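\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bX}{{\bf X}}
\newcommand{\Cp}{\mathcal{C}_{\sf pool}}
\newcommand{\Cb}{\mathcal{C}_{\sf block}}

\begin{document}
\title{A Square-Root Capacity Law for Dense D2D Networks\\ with One Feedback Bit per Link on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the sum capacity of $K$ interfering device-to-device (D2D) links grows when the transmitters learn about the fading through one feedback bit per link per fading block. Any coding scheme is allowed. The fading is independent across links and blocks, Rayleigh on cross links and Nakagami on direct links. The receivers know their channels, the feedback has no delay, and the average power is fixed. We first let each link pool its bits across blocks. With equal path losses and one symbol per block, we prove that the sum capacity is $\Theta(\sqrt{K\log K})$. For every coherence time, it is $\sqrt K$ up to logarithmic factors. This holds for equal path losses, and for every placement in a fixed cell with a common path-loss exponent and link lengths bounded below. We then require each bit to describe its own block, as an ACK/NACK bit does, and prove that the sum capacity of the same networks is only polylogarithmic in $K$. The main contribution is the converse. It rests on the fact that a channel about which the transmitters know a few bits can be reproduced from a few virtual antennas about which they know nothing.
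\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{evice-to-device} (D2D) communication lets many Internet of Things devices share one band inside a cell. What this sharing yields depends on the channel state information (CSI) at the transmitters. With full CSI, interference alignment gives a sum rate proportional to the number of links $K$ \cite{Nazer,Jafar,Niesen}. Full CSI, however, consists of $K^2$ coefficients in every fading block, whereas a base station (BS) serving low-cost devices can collect only a few bits from each link.

Kim and Lee \cite{KimLee} therefore studied dense D2D networks with one feedback bit per link. Their aim was to show that this little feedback still lets the throughput increase with the link density, and they supported it with a bandit scheduler, BanditLinQ, and simulations. This raises a basic question: how fast can the throughput of \emph{any} scheme increase with the density under one-bit feedback? In this paper, we answer it up to logarithmic factors for single-cell networks with a common path-loss exponent and a minimum link length. The growth is polylogarithmic if each bit is tied to its own block, and it is the square root of $K$ if the same number of bits can be pooled. For pooled bits, equal path losses and fast fading, we obtain the exact order.

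\subsection{Related Works}

Link scheduling treats interference as noise. ITLinQ \cite{ITLinQ} and BanditLinQ \cite{KimLee} are schedulers of this kind, and approximation guarantees under fading were given in \cite{HT}. For independent and identically distributed (IID) Rayleigh links, on-off activation yields a throughput of order $\log K$ \cite{Ebrahimi}. These results concern a restricted class of schemes and do not bound the capacity.

Ergodic interference alignment \cite{Nazer} pairs fading blocks whose cross gains cancel. It underlies the full-CSI capacity results for dense networks in \cite{Jafar,Niesen}, and \cite{Niesen} points out how strong the full-CSI assumption is. Sufficient feedback rates were derived for zero-forcing in \cite{Jindal} and for alignment in \cite{Thukral,Krish}. Ergodic alignment with quantized feedback was studied in \cite{Farhadi}. Our achievable scheme is that of \cite{Nazer} combined with time sharing, and we claim no novelty for its mechanism.

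Less is known in the converse direction. The feedback needed in a broadcast channel with a fixed number of antennas was studied in \cite{Bayesteh}. The degrees-of-freedom bounds in \cite{Tandon,Chen} assume alternating CSI or Gaussian estimation errors. The bound in \cite{Tandon} adds artificial, statistically equivalent receivers, a device that we extend to arbitrary feedback. The closest work is the aligned image sets bound of Davoodi and Jafar \cite{DJ}, which proved the conjecture of \cite{LSW}. It assumes that the channel density given the CSI is bounded, and it is sensitive to the coherence time \cite{DJ2}. It fixes $K$, lets the power $P$ tend to infinity, and discards an $o(\log P)$ term per user. It therefore gives no sublinear bound as $K$ grows at fixed $P$. We know of no earlier sublinear bound for one-bit feedback that covers all quantizers and all codes.

Two ideas from other areas influenced our proofs. Klartag and Regev \cite{KR} used hypercontractivity to show that random subspaces sample small sets well. G\"o\"os, Pitassi and Watson \cite{GPW} revealed part of a random vector so that the remainder is spread out.

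\subsection{Contributions}

Let $b\ge1$ be the number of feedback bits per link per block, and let $\Lambda=\ln(1+KP)$. Under the model of Section II, our results are as follows.

\begin{itemize}
\item For pooled feedback and every coherence time, we show that the sum capacity is $\sqrt{bK}$ up to powers of $\Lambda$, provided that $b\le K^{1-\delta}\Lambda$ for a fixed $\delta>0$ (Theorem 1). This holds for equal path losses. It also holds for every placement in a fixed cell with a common path-loss exponent and a minimum link length.

\item For equal path losses and one symbol per block, we remove the logarithmic gap. In the same range of $b$, the sum capacity is $\Theta(\Lambda+\sqrt{bK\Lambda})$, uniformly in $K$, $b$ and $P\ge 1$ (Theorem 2). The upper bound holds even if the transmitters cooperate and the feedback is computed centrally and noncausally.

\item When each report describes only its own block, we show that the sum capacity of both kinds of network is at most $b+\ln K$ times a power of $\Lambda$ (Theorem 3). Thus no coding scheme driven by the ACK/NACK bits of \cite{KimLee} has a sum rate that grows polynomially with the density.
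\end{itemize}

\section{System Model and Problem Statement}

In this section, we describe the network and then define the sum capacity under two feedback constraints. Information is measured in nats, except that $b$ counts bits.

\subsection{Network and Channel Model}

There are $K\ge2$ single-antenna links. Each fading block $t=1,\ldots,n$ contains $T_c\ge1$ symbols. Receiver $k$ observes the row vector
\begin{align}
\by_k[t]=\sum_{\ell=1}^K a_{k,\ell}\,h_{k,\ell}[t]\,\bx_\ell[t]+{\bf z}_k[t]\in\mathbb{C}^{T_c},
\end{align}
where the noise entries are IID $\mathcal{CN}(0,1)$. The inputs satisfy $\sum_t\E\|\bx_\ell[t]\|^2\le nT_cP$ with $P\ge1$. We stack them into $\bX[t]\in\mathbb{C}^{K\times T_c}$.

All fading coefficients are independent. As in \cite{KimLee}, $h_{k,\ell}[t]\sim\mathcal{CN}(0,1)$ for $\ell\ne k$, and $|h_{k,k}[t]|$ is Nakagami-$m$ with unit mean power and $m\ge1$. The phase of $h_{k,k}[t]$ is uniform. Let $\bh_k[t]=[h_{k,1}[t],\ldots,h_{k,K}[t]]$, let $P_k$ be its law, and let $\gamma=\mathcal{CN}({\bf 0},{\bf I}_K)$. With $x=|h_{k,k}|^2$,
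\begin{align}
\frac{{\rm d}P_k}{{\rm d}\gamma}=\frac{m^m}{\Gamma(m)}(xe^{-x})^{m-1}\le\kappa:=\frac{m^m}{\Gamma(m)}. \label{eq:kappa}
\end{align}

The amplitudes $a_{k,\ell}$ are fixed and known to all nodes. We consider two cases.
\begin{itemize}
\item In the \emph{symmetric network}, $a_{k,\ell}=1$ for all $k,\ell$.
\item In a \emph{planar network}, the nodes are arbitrary distinct points of a cell of diameter $d_{\max}$. We have $a_{k,\ell}=d_{k,\ell}^{-\beta/2}$, where $d_{k,\ell}$ is the distance from transmitter $\ell$ to receiver $k$, $\beta>0$, and $d_{k,k}\ge d_{\min}>0$. An interferer may be arbitrarily close to a receiver.
\end{itemize}

Partition the cell by a grid of squares of side $d_{\min}/8$. The links whose receivers lie in one square form a \emph{group}. The number of groups is at most a constant $N_0$, and $0.8\,d_{\min}\le d_{k,\ell}\le d_{\max}$ whenever $k$ and $\ell$ are in the same group. The symmetric network is a single group.

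Throughout, $\delta\in(0,1]$ is fixed. The positive constants $c$ and $C$ may change from line to line. They depend only on $m$ and $\delta$ and, for planar networks, on $\beta$, $d_{\min}$ and $d_{\max}$. They never depend on $K$, $P$, $b$, $T_c$ or the placement.

\subsection{Sum-Capacity Problems}

The messages $W=(W_1,\ldots,W_K)$ are independent and uniform. Let $F$ consist of all feedback bits together with a common random seed. The bits are functions of the fading and the seed, and the BS forwards them to all nodes without delay or error. Transmitter $\ell$ sends a function of $(W_\ell,F)$. Receiver $k$ decodes $W_k$ from $(\by_k,\bh_k,F)$, where omitting $[t]$ means all $n$ blocks. The sum capacity is the supremum of the sum rates $\sum_kR_k$ per symbol that are achievable with vanishing error probability as $n\to\infty$.

\subsubsection{Pooled Feedback}
At most $nKb$ bits are fed back in total. They may be arbitrary functions of the seed and of all fading coefficients in all blocks. We denote the sum capacity by $\Cp(b)$. The proofs use only $I(F;\bh_1,\ldots,\bh_K)\le nKb$, so they also cover variable-length reports.

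\subsubsection{Per-Block Feedback}
In block $t$, receiver $k$ sends one of at most $2^b$ values. The value is a function of $\bh_k[t]$, the seed, and the reports of all receivers in earlier blocks. We denote the sum capacity by $\Cb(b)$. The ACK/NACK bit of \cite{KimLee} is of this type with $b=1$, since it is a function of $\bh_k[t]$ and of a schedule computed from earlier bits.

The upper bounds below let the transmitters see all of $F$ in advance. The lower bounds use causal schemes in which each receiver reports only its own current channel and stays within its own budget of $nb$ bits.

\section{Sum Capacity with Pooled Feedback}

In this section, we give the achievable scheme, then a converse for every coherence time, and finally the exact order under fast fading.

\subsection{Alignment within Scheduled Clusters}

The BS divides a group into clusters of $K_c$ links and activates the clusters in turn. The active cluster performs ergodic alignment.

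\begin{lemma}
Consider a group of $N$ links. Let $1\le K_c\le N$ and $J=\lfloor N/K_c\rfloor$. For every $T_c$, the sum rate $cK_c\ln(1+JP)$ is achievable by a causal scheme in which each receiver reports in at most one block out of every $J$. A report is a function of the receiver's current channel and has at most $C_0(K_c-1)\Lambda$ bits, where $C_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The scheme spends about $K_c^2\Lambda$ bits per block and delivers a sum rate of about $K_c\Lambda$. We now show that this quadratic cost cannot be avoided.

\subsection{Capacity Scaling for Every Coherence Time}

If all receivers had the same channel law given $F$, one of them could decode every message, and the sum rate would be at most $\Lambda$. Feedback destroys this symmetry. The next lemma restores it at the price of extra receive antennas.

\begin{lemma}
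Let $c_0=5\cdot10^{-5}$, let $M\ge1$ be an integer, and let $\nu$ be any law on $\mathbb{C}^K$. There is a coupling of $\bh\sim\nu$ with a matrix $\bG\in\mathbb{C}^{M\times K}$ of IID $\mathcal{CN}(0,1)$ entries such that $\bh=\bu\bG$ for some unit row vector $\bu\in\mathbb{R}^M$, except with probability at most
\begin{align}
\epsilon_M(\nu):=e^{-c_0M}+\sup_{A:\,\gamma(A)\le e^{-c_0M}}\nu(A)\ \le\ \frac{D(\nu\|\gamma)+2}{c_0M}. \label{eq:eps}
\end{align}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The bound does not depend on $K$. Moreover, the identity $\bh=\bu\bG$ is exact, so it applies to all $T_c$ symbols of a block and at any power. We apply the lemma to the law of each channel given the feedback. Outside a small set of exceptional blocks, every receiver in the symmetric network then becomes a degraded version of the same $M$-antenna receiver, whose channel is independent of the feedback.

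\begin{theorem}
For every $T_c\ge1$ and $b\ge1$,
\begin{align}
\Cp(b)\le\begin{cases}C\Lambda\sqrt{bK}&\text{in the symmetric network},\\ C\big(\Lambda^3+\Lambda^2\sqrt{bK}\big)&\text{in every planar network}.\end{cases}
\end{align}
If also $b\le K^{1-\delta}\Lambda$, then $\Cp(b)\ge c\big(\Lambda+\sqrt{bK\Lambda}\big)$ in both cases.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The square root comes from a trade-off. The common receiver carries at most $M\Lambda$ nats per symbol, while on average $O(bK/M)$ receivers are exceptional in each block.

\subsection{Exact Order under Fast Fading}

Theorem 1 charges about $\Lambda$ nats for each exceptional block. For $T_c=1$, the next lemma lowers this charge to a constant, apart from two terms that will be affordable. It supplies one piece of side information $V$ that serves all receivers.

\begin{lemma}
Let $X=(X_1,\ldots,X_n)$ be a random sequence of column vectors in $\mathbb{C}^K$ that takes finitely many values, and let $p\ge1$ be an integer. There is a channel from $X$ to a finitely valued $V$ with
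\begin{align}
I(X;V)\le 8p\sum_{t=1}^n\ln\big(1+\E\|X_t\|^2\big) \label{eq:cost}
\end{align}
and the following property. Let $W'$ be finitely valued, with $W'-X-V$ a Markov chain. Let $U\subseteq\{1,\ldots,n\}$, and let the row vectors $\bh_U=(\bh_t)_{t\in U}$ be independent of $(W',X,V)$, with $\Delta=D(P_{\bh_U}\|\gamma^{\otimes U})<\infty$. Let $y_t=\bh_tX_t+z_t$ with independent $\mathcal{CN}(0,1)$ noise. Then
\begin{align}
I(W';y_U\mid V,\bh_U)\le 7|U|+\frac{2\Delta}{p}+\frac{H(W')}{4p}. \label{eq:leak}
\end{align}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

The variable $V$ is an optimal lossy description of the transmitted signal. Its optimality forces the undescribed part of the signal to spread over at least order $p$ dimensions at every scale above the noise.

\begin{theorem}
In the symmetric network with $T_c=1$, for all $K\ge2$, $P\ge1$ and $1\le b\le K^{1-\delta}\Lambda$,
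\begin{align}
c\big(\Lambda+\sqrt{bK\Lambda}\big)\le\Cp(b)\le C\big(\Lambda+\sqrt{bK\Lambda}\big).
\end{align}
The upper bound holds for every $b\ge1$, and it remains valid if every transmitter knows every message. In particular, $\Cp(1)=\Theta(\sqrt{K\ln K})$ for fixed $P$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

{\bf Remark 1 (Cluster size and feedback load):} In the setting of Theorem 2 with $b=1$ and fixed $P$, fixed clusters of about $\sqrt{K/\ln K}$ links are order-optimal. Opportunistic selection, vector quantization and transmitter cooperation together gain at most a constant factor. A sum rate proportional to $K$ requires $\Omega(K/\ln K)$ bits per link.

\section{Sum Capacity with Per-Block Feedback}

In this section, we show that the square-root growth requires pooling. A short per-block report rarely confines the channel to a very small set, so logarithmically many virtual antennas suffice.

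\begin{theorem}
For every $T_c\ge1$ and $b\ge1$,
\begin{align}
\Cb(b)\le\begin{cases}C\Lambda(b+\ln K)&\text{in the symmetric network},\\ C\Lambda^3(b+\ln K)&\text{in every planar network}.\end{cases}
\end{align}
If also $b\le K^{1-\delta}\Lambda$, then $\Cb(b)\ge c(\Lambda+b)$ in both cases.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

Table I collects the results for one bit per link. The two feedback models use the same number of bits, yet their capacities differ by a factor $K^{1/2+o(1)}$.

\begin{table}[!h]
\caption{Order of the sum capacity for $b=1$ and fixed $P$.}
\centering
\begin{tabular}{l|c|c}
\hline
&Per-block feedback&Pooled feedback\\ \hline\hline
Lower bound, all cases&$\ln K$&$\sqrt{K\ln K}$\\ \hline
Upper bound, symmetric, $T_c=1$&$\ln^2K$&$\sqrt{K\ln K}$\\ \hline
Upper bound, symmetric, any $T_c$&$\ln^2K$&$\sqrt K\ln K$\\ \hline
Upper bound, planar, any $T_c$&$\ln^4K$&$\sqrt K\ln^2K$\\ \hline
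\end{tabular}
\end{table}

{\bf Remark 2 (Scope):} The model of \cite{KimLee} permits a different path-loss exponent for each pair of nodes, which our theorems do not cover. They also do not cover feedback that depends on the received data. The lower bounds use an average power constraint and long coding delays. We have not optimized the constants, which are large.

\section{Conclusion}

We studied the sum capacity of dense D2D networks with one bit of CSI feedback per link. For symmetric and planar networks at fixed power, it is polylogarithmic in $K$ under per-block feedback and $K^{1/2+o(1)}$ under pooled feedback, for every coherence time. For the symmetric network with fast fading, the pooled capacity is $\Theta(\sqrt{K\ln K})$. Closing the other logarithmic gaps and treating arbitrary path-loss matrices remain open.

\section{Appendix}

We write ${\sf h}(\cdot)$ for differential entropy. We use the Donsker--Varadhan inequality $\E_\nu f\le D(\nu\|\mu)+\ln\E_\mu e^f$. Couplings and optimizers that depend on a conditioning variable are chosen measurably, as standard selection theorems permit.

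\subsection{Proof for Lemma 1}
\begin{proof}
Within the group, $a_-\le a_{k,\ell}\le a_+$ for positive constants $a_\pm$. Form $J$ disjoint clusters of size $K_c$. Each is active in every $J$th block, with power $JP$ per link.

In an active block, each receiver rounds the real and imaginary parts of its $K_c-1$ cross coefficients within the cluster to the nearest multiple of $\eta=(KP)^{-1/2}$. If some part exceeds $2K$ in magnitude, the receiver reports an overflow and the cluster skips the block. By Chebyshev's inequality, a block is skipped with probability at most $2K^2/(8K^2)=1/4$. Each rounded part takes at most $4K/\eta+2\le(1+KP)^4$ values, which gives the stated report length.

Call the array of rounded values in the cluster the label ${\bf q}$ of the block. If an earlier unpaired block has label $-{\bf q}$, the two blocks are paired and the transmitters repeat the earlier symbols. Otherwise they send new symbols. There are finitely many labels, and ${\bf q}$ and $-{\bf q}$ are equally likely. By the law of large numbers, only $o(n)$ used blocks remain unpaired, and we treat them as erasures. Each cluster thus obtains at least $(3/8-o(1))n/J$ pairs.

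Receiver $k$ adds its two outputs of a pair. Each cross coefficient of the sum has squared magnitude at most $2\eta^2$. With independent Gaussian codebooks, interference plus noise is therefore Gaussian with a known variance of at most
\[
2+2a_+^2\eta^2K_cJP\le2+2a_+^2 .
\]
The pairing does not depend on the direct coefficients, so the two direct coefficients $h,h'$ of a pair are independent with their original law. Per pair and per symbol, each link achieves
\[
\E\ln\Big(1+\frac{a_-^2|h+h'|^2JP}{2+2a_+^2}\Big)\ge c\ln(1+JP).
\]
Summing over the $JK_c$ links completes the proof.
\end{proof}

\subsection{Proof for Lemma 2}

We use two published facts. First, Gaussian hypercontractivity \cite[Chs.~9 and 11]{ODonnell} gives, for standard Gaussian vectors $\bx,\bx'$ with correlation $\rho\in[0,1]$ and every Borel set $A$,
\begin{align}
\Prb[\bx\in A,\ \bx'\in A]\le\gamma(A)^{2/(1+\rho)}. \label{eq:hyper}
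\end{align}
Second, let $\nu,\mu$ be laws on Polish spaces and let $\omega$ be a closed subset of the product space. Strassen's theorem \cite[Thm.~11]{Strassen} states that some coupling gives $\omega$ probability at least $1-\epsilon$ if, for every open set $A$,
\[
\nu(A)\le\mu\{y:(x,y)\in\omega\text{ for some }x\in A\}+\epsilon .
\]

\begin{proof}
Say that $\bG$ \emph{hits} $A$ if $\bu\bG\in A$ for some real unit vector $\bu$. We claim that, for open $A$,
\begin{align}
\gamma(A)\ge e^{-c_0M}\quad\Longrightarrow\quad\Prb[\bG\text{ hits }A]\ge1-e^{-c_0M}. \label{eq:hit}
\end{align}
The set of pairs $(\bu\bG,\bG)$ is closed because the unit sphere is compact. Hence \eqref{eq:hit} and Strassen's theorem give the coupling. The inequality in \eqref{eq:eps} follows from the data processing bound $\nu(A)\ln(1/\gamma(A))\le D(\nu\|\gamma)+\ln2$.

To prove \eqref{eq:hit}, reveal the rows $\bg_1,\ldots,\bg_M$ of $\bG$ one at a time. We construct sets $A=A_0\subseteq A_1\subseteq\cdots$ with the following invariant: for each $\bx\in A_i$, some real unit vector $(u_0,\ldots,u_i)$ satisfies $u_0\bx+\sum_{j=1}^iu_j\bg_j\in A$. At step $i$, write $\alpha=\gamma(A_{i-1})=e^{-\lambda}$.

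If $\lambda\le1$, put $A_i=A_{i-1}$ and call the step successful if $\bg_i\in A_{i-1}$. This has conditional probability at least $1/e$, and by the invariant it implies that $\bG$ hits $A$.

If $\lambda>1$, put $\tau=\lambda^{-1/2}$, $\rho=\sqrt{1-\tau^2}$, and
\[
A_i=A_{i-1}\cup\{\bx:\rho\bx+\tau\bg_i\in A_{i-1}\}.
\]
The invariant is preserved because $\rho^2+\tau^2=1$. Let $Z=\gamma(A_i)-\alpha$, and condition on the earlier rows. Since $\frac{1-\rho}{1+\rho}\ge\frac{\tau^2}{4}$, inequality \eqref{eq:hyper} gives
\[
\E Z\ge\alpha-\alpha^{2/(1+\rho)}\ge\alpha(1-e^{-1/4})\ge\alpha/5 .
\]
For independent $\bx,\bx'\sim\gamma$, the vectors $\rho\bx+\tau\bg_i$ and $\rho\bx'+\tau\bg_i$ have correlation $1/\lambda$. A second use of \eqref{eq:hyper} gives
\[
\E Z^2\le\alpha^{2/(1+1/\lambda)}\le e^2\alpha^2 .
\]
By the Paley--Zygmund inequality, $\Prb[Z\ge\alpha/10]\ge1/(100e^2)>10^{-3}$. Call the step successful if $Z\ge\alpha/10$.

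Each success with $\lambda>1$ lowers $\lambda$ by at least $\ln1.1>1/11$. Therefore, if $\bG$ does not hit $A$, the total number $S$ of successes is at most $11c_0M$. Every step succeeds with conditional probability at least $10^{-3}$, so
\[
\E e^{-S}\le\big(1-10^{-3}(1-e^{-1})\big)^M\le e^{-12c_0M}.
\]
Markov's inequality now gives \eqref{eq:hit}.
\end{proof}

\subsection{Proof for Theorem 1}
\begin{proof}
\emph{Step 1: Lower bound.} The largest group has $N\ge K/N_0$ links. For $0\le x\le K^{1-\delta/2}/N_0$, take $K_c=\max\{1,\lfloor x\rfloor\}$. Then $(1+x)/3\le K_c\le N$ and $J\ge N/(2K_c)\ge K^{\delta/2}/(2N_0)$. Thus $\ln(1+JP)\ge c\Lambda$, and Lemma 1 achieves
\begin{align}
\textstyle\sum_kR_k\ge c(1+x)\Lambda. \label{eq:ach}
\end{align}
The average feedback per link is at most $2C_0K_c(K_c-1)\Lambda/N\le2C_0N_0x^2\Lambda/K$ bits. The choice $x=N_0^{-1}\sqrt{bK/(2C_0\Lambda)}$ lies in the allowed range, meets the budget, and proves the lower bound.

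\emph{Step 2: Virtual antennas.} Fix a receiver $k$. Let $\nu_t$ be the law of $\bh_k[t]$ given $F$ and $\bh_k[1],\ldots,\bh_k[t-1]$. By the chain rule,
\[
\Delta_k:=\sum_t\E D(\nu_t\|\gamma)=I(F;\bh_k)+nD(P_k\|\gamma).
\]
The sequences $\bh_1,\ldots,\bh_K$ are independent, so \eqref{eq:kappa} gives
\begin{align}
\sum_k\Delta_k\le I(F;\bh_1,\ldots,\bh_K)+nK\ln\kappa\le CnKb. \label{eq:budget}
\end{align}

Take the coupling of Lemma 2 for $\nu_t$. Replace its failing part by the suitably normalized product of that part's two marginals, and mark this part by a flag $\chi=1$. The marginals of the coupling are unchanged. When $\chi=0$ we have $\bh=\bu\bG$, with $\bu$ chosen as a function of $(\bh,\bG)$. Given $\chi=1$, $\bh$ and $\bG$ are independent.

For $t=1,\ldots,n$, draw $(\bG[t],\chi[t])$ from this coupling conditioned on $\bh=\bh_k[t]$, using fresh randomness. Let $U_k=\{t:\chi[t]=1\}$ and $S_k=(F,\bh_k,\bG,U_k)$. Given $F$ and all variables of this construction before block $t$, the law of $\bh_k[t]$ is still $\nu_t$, so $\bG[t]$ is standard Gaussian. Hence $\bG[1],\ldots,\bG[n]$ are IID Gaussian matrices \emph{independent of $F$}. Also, $S_k$ is independent of $W$. With $\theta_k=\E|U_k|/n$, \eqref{eq:eps} and \eqref{eq:budget} give
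\begin{align}
\theta_k\le\frac1n\sum_t\E\,\epsilon_M(\nu_t),\qquad\sum_k\theta_k\le\frac{CKb}{M}. \label{eq:theta}
\end{align}

\emph{Step 3: Separating the path loss.} It suffices to bound the sum rate of one group. Give its receivers the messages of all other groups, so that they can subtract those signals. We may then set $a_{k,\ell}=0$ for $\ell$ outside the group. We claim that, for $k$ in the group,
\begin{align}
a_{k,\ell}=\sum_{r=1}^Q\phi_{k,r}\psi_{r,\ell}+\varepsilon_{k,\ell},\qquad|\phi_{k,r}|\le1,\quad|\psi_{r,\ell}|\le C,\quad|\varepsilon_{k,\ell}|\le\varepsilon:=\frac{1}{K^2\sqrt P}, \label{eq:rank}
\end{align}
where $Q=1$ in the symmetric network and $Q\le C\Lambda^2$ in a planar network.

The symmetric case is immediate. In the planar case, identify the plane with $\mathbb{C}$. Let $y_0$ be the center of the group's square and let $\varrho=d_{\min}/10$. A receiver position $y$ and a transmitter position $x$ of the group satisfy $|y-y_0|\le\varrho$ and $|x-y_0|\ge9\varrho$. With $w=\frac{y-y_0}{\varrho}\cdot\frac{\varrho}{x-y_0}$,
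\[
|x-y|^{-\beta/2}=|x-y_0|^{-\beta/2}\sum_{i,j\ge0}b_ib_jw^i\bar w^j,
\]
where $0\le b_i\le C2^i$ are the Taylor coefficients of $(1-w)^{-\beta/4}$. The $(i,j)$ term is a function of $y$ of modulus at most one times a function of $x$ of modulus at most $C(2/9)^{i+j}$. Keeping the terms with $i,j\le C\Lambda$ proves \eqref{eq:rank}.

\emph{Step 4: A common receiver.} Let ${\bf\Psi}_r={\rm diag}(\psi_{r,1},\ldots,\psi_{r,K})$. With new standard Gaussian noise, define
\begin{align}
\tilde{\bf Y}_r[t]=\sqrt{2Q}\,\bG[t]{\bf\Psi}_r\bX[t]+\tilde{\bf Z}_r[t],\quad r=1,\ldots,Q,\qquad O=(F,\bG,\tilde{\bf Y}).
\end{align}
By Step 2, the joint law of $(W,O)$ does not depend on $k$. The messages are independent, and $\bG$ is independent of $\bX$. Hence the Gaussian maximum entropy bound gives
\begin{align}
\sum_kI(W_k;O)\le I(W;\tilde{\bf Y}\mid F,\bG)\le nT_cMQ\ln(1+CQKP)\le CnT_cMQ\Lambda. \label{eq:common}
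\end{align}

For $t\notin U_k$, realize the output of receiver $k$ as
\[
\by_k[t]=\frac{1}{\sqrt{2Q}}\sum_r\phi_{k,r}\bu[t]\tilde{\bf Y}_r[t]+\by'[t],\qquad
\by'[t]=\sum_\ell\varepsilon_{k,\ell}h_{k,\ell}[t]\bx_\ell[t]+{\bf z}'[t].
\]
Here ${\bf z}'[t]$ is independent Gaussian noise of variance $1-\sum_r|\phi_{k,r}|^2/(2Q)\ge1/2$. For $t\in U_k$, generate $\by_k[t]$ with its own independent noise and put $\by'[t]=\by_k[t]$. This gives $(W,F,\bh_k,\by_k)$ its correct law. Since $S_k$ is independent of $W$ given $O$, Fano's inequality yields
\begin{align}
nT_cR_k-o(n)\le I(W_k;O)+I(W_k;\by'\mid O,S_k). \label{eq:fano}
\end{align}

\emph{Step 5: The remainder.} The last term is at most ${\sf h}(\by'|S_k)-{\sf h}(\by'|W,O,S_k)$. For a given symbol time, let $\Pi$ be the conditional mean, given $F$, of the total transmitted energy. Averaged over symbol times, $\E\Pi\le KP$. Also $\E\|\bh_k[t]\|^2=K$. We apply the maximum entropy bound given $S_k$, together with the Cauchy--Schwarz inequality.

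A symbol outside $U_k$ contributes at most
\[
\ln(1+2\varepsilon^2\|\bh_k[t]\|^2\Pi)\le\varepsilon\|\bh_k[t]\|\sqrt{2\Pi}.
\]
The average of the right side is at most $\sqrt2/K$.

A symbol in $U_k$ contributes at most $\ln(1+C\|\bh_k[t]\|^2)+\ln(1+\Pi)$. By Jensen's inequality, these symbols contribute on average at most
\[
\theta_k\ln(1+CK/\theta_k)+\theta_k\ln(1+KP/\theta_k)\le C(\theta_k+1/K)\Lambda,
\]
where we used that the left side increases with $\theta_k$.

Summing \eqref{eq:fano} over each group, and then over the groups, gives
\begin{align}
\sum_kR_k\le C\Lambda\Big(MQ+\sum_k\theta_k\Big). \label{eq:master}
\end{align}
By \eqref{eq:theta}, the choice $M=\lceil\sqrt{bK/Q}\,\rceil$ gives $\sum_kR_k\le C\Lambda(Q+\sqrt{bKQ})$, which proves both upper bounds.
\end{proof}

\subsection{Proof for Lemma 3}
\begin{proof}
\emph{Step 1: Optimal descriptions.} For $\vartheta=(\bc_t,s_t)_{t\le n}$ with $\bc_t\in\mathbb{C}^K$ and $s_t>0$, define the distortion
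\begin{align}
\Phi(x;\vartheta)=\sum_t\Big(\ln s_t+\frac{1+\|x_t-\bc_t\|^2}{s_t}\Big).
\end{align}
Each summand is at least one. For $L>0$, we construct a finitely valued $V$ that minimizes $I(X;V)+L\,\E\Phi(X;V)$ and satisfies
\begin{align}
\E\Big[e^{L(\Phi(X;\vartheta)-\Phi(X;\vartheta'))}\,\Big|\,V=\vartheta\Big]\le1 \label{eq:kkt}
\end{align}
for every value $\vartheta$ of $V$ and every $\vartheta'$. We call it an \emph{$L$-description}. Condition \eqref{eq:kkt} is the classical rate-distortion optimality condition \cite{Csiszar}; we recall its proof.

Consider the vectors $(e^{-L\Phi(x;\vartheta)})_x$, indexed by the support of $X$. Together with zero, they form a compact set. Let $\zeta(x)=\sum_jq_je^{-L\Phi(x;\vartheta_j)}$ maximize $\E\ln\zeta(X)$ over the convex hull of this set. We take all $q_j>0$, and they sum to one by maximality. First-order optimality gives
\[
\E\big[e^{-L\Phi(X;\vartheta')}/\zeta(X)\big]\le1\quad\text{for all }\vartheta'.
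\]
Equality holds at each $\vartheta_j$, since the $q$-average of the left sides is one. Define $\Prb[V=\vartheta_j|X=x]=q_je^{-L\Phi(x;\vartheta_j)}/\zeta(x)$. Then $\Prb[V=\vartheta_j]=q_j$, and Bayes' rule gives \eqref{eq:kkt}. The objective equals $-\E\ln\zeta(X)$. By the Donsker--Varadhan inequality, any other channel with output law $\tilde q$ has objective at least $-\E\ln\int e^{-L\Phi(X;\vartheta)}{\rm d}\tilde q(\vartheta)\ge-\E\ln\zeta(X)$.

Condition on $V=\vartheta$ and put $\bm\xi_t=(X_t-\bc_t)/\sqrt{s_t}$. The left side of \eqref{eq:kkt} is maximized at $\vartheta'=\vartheta$. Differentiating in $s_t'$ gives
\begin{align}
1/s_t+\E\|\bm\xi_t\|^2=1. \label{eq:scale}
\end{align}
Thus $s_t\ge1$, and the $t$th summand of $\Phi$ has conditional mean $1+\ln s_t$. Next, replacing $\bc_t$ by $\bc_t+\sqrt{s_t}\,\bv$ gives $\E\exp(2L\,{\rm Re}\,\bv^\dagger\bm\xi_t)\le e^{L\|\bv\|^2}$. Expand to second order at $\bv={\bf0}$, and add the resulting inequalities for $\bv$ and ${\rm i}\bv$. Together with \eqref{eq:scale}, this shows that ${\bf\Sigma}_t=\E\bm\xi_t\bm\xi_t^\dagger$ satisfies
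\begin{align}
{\bf\Sigma}_t\preceq{\bf I}/L,\qquad{\rm tr}\,{\bf\Sigma}_t\le1. \label{eq:cov}
\end{align}

From now on, $V$ is an $L$-description of $X$ with $L=8p$. Comparing it with the constant description $\bc_t={\bf0}$, $s_t=1+\E\|X_t\|^2$, and using $\Phi\ge n$, proves \eqref{eq:cost}.

\emph{Step 2: Upper bound on the output entropy.} By \eqref{eq:cov}, for $\bh\sim\gamma$,
\[
\E\exp\big(\tfrac L2\bh{\bf\Sigma}_t\bh^\dagger\big)=\det\big({\bf I}-\tfrac L2{\bf\Sigma}_t\big)^{-1}\le e^L .
\]
The Donsker--Varadhan inequality therefore gives $\E\sum_{t\in U}\bh_t{\bf\Sigma}_t\bh_t^\dagger\le2|U|+2\Delta/L$ under the actual law of $\bh_U$. Bounding entropy by the cross entropy with $\prod_t\mathcal{CN}(\bh_t\bc_t,s_t)$, we obtain
\begin{align}
{\sf h}(y_U|V,\bh_U)\le\sum_{t\in U}\E\ln(\pi s_t)+3|U|+\frac{\Delta}{4p}. \label{eq:upper}
\end{align}

\emph{Step 3: A second description.} Let $L'=4p$. For each value of $(V,W')$, let $V'=(\bc_t',s_t')_{t\in U}$ be an $L'$-description of $X_U$ under its conditional law, generated independently of $\bh_U$ and the noise. By \eqref{eq:scale}, replacing $V$ by $V'$ on $U$ lowers the mean distortion by
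\[
g=\sum_{t\in U}\E\ln(s_t/s'_t).
\]
Given $(V,W')$, the restriction of $V$ to $U$ is a constant description. Optimality of $V'$ thus gives $I(X;V'|V,W')\le L'g$. Now let $V''$ equal $V'$ on $U$ and $V$ elsewhere. Optimality of $V$ gives
\[
Lg\le I(X;V'')-I(X;V)\le I(X;W',V'|V)\le H(W')+L'g .
\]
Hence
\begin{align}
g\le H(W')/(4p). \label{eq:gap}
\end{align}

\emph{Step 4: The signal avoids subspaces.} Condition on $(V,W',V')$. We claim that, for all complex subspaces $\mathcal{E}_t\subseteq\mathbb{C}^K$ of dimension at most $p$,
\begin{align}
\E\prod_{t\in U}\frac1{w_t}\le40^{|U|},\qquad w_t=\frac{1+{\rm dist}(X_t-\bc'_t,\mathcal{E}_t)^2}{s'_t}. \label{eq:spread}
\end{align}
Fix $t$ and $\sigma\in(0,1)$. Let $q=\dim\mathcal{E}_t$, and let $\bm\xi$ be the projection of $(X_t-\bc_t')/\sqrt{s_t'}$ onto $\mathcal{E}_t$. In \eqref{eq:kkt} for $V'$, use the competitor $(\bc'_t+\sqrt{s'_t}\,\bv,\ \sigma s'_t)$ with $\bv\in\mathcal{E}_t$. The factor belonging to $t$ is then
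\[
\sigma^{-L'}\exp\Big(L'\Big[w_t+\|\bm\xi\|^2-\frac{w_t+\|\bm\xi-\bv\|^2}{\sigma}\Big]\Big).
\]
Average this over $\bv\sim\mathcal{CN}({\bf0},\frac{1-\sigma}{L'}{\bf I}_{\mathcal{E}_t})$. Since $\E_\bv e^{-L'\|\bm\xi-\bv\|^2/\sigma}=\sigma^qe^{-L'\|\bm\xi\|^2}$, the average is
\[
f_\sigma(w_t)=\sigma^{q-L'}e^{L'w_t(1-1/\sigma)} .
\]
Put $\sigma_j=e^{-2-j}$ for $j\ge0$. Because $q\le L'/2$ and $L'\ge4$, we have $f_{\sigma_j}(w)\ge(e^2\sigma_j)^{-L'/2}\ge e^{2j}$ whenever $w\le\sigma_j$. Considering the ranges $w>\sigma_0$ and $\sigma_{j+1}<w\le\sigma_j$ separately, we get
\[
\frac1w\le e^2+\sum_{j\ge0}e^{3-j}f_{\sigma_j}(w)\qquad\text{for all }w>0 .
\]
The constant function $1$ is the factor obtained by leaving $(\bc_t',s_t')$ unchanged, and the coefficients sum to less than $40$. Multiplying over $t$, we see that $\prod_t1/w_t$ is dominated by a mixture of the integrands in \eqref{eq:kkt} with total mass at most $40^{|U|}$. This proves \eqref{eq:spread}.

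\emph{Step 5: Lower bound on the output entropy.} Keep the same conditioning. Let $\Theta(\bh_U)$ be the integral of the squared density of $y_U$ given $\bh_U$. By Jensen's inequality, that density has entropy at least $-\ln\Theta(\bh_U)$. For independent copies $X,\bar X$,
\[
\Theta(\bh_U)=\E_{X,\bar X}\prod_{t\in U}\frac1{2\pi}e^{-|\bh_t(X_t-\bar X_t)|^2/2}.
\]
Take $p$ independent pairs $(X^i,\bar X^i)$ and put ${\bf d}_t^i=X^i_t-\bar X^i_t$. Integrating over $\bh_U\sim\gamma^{\otimes U}$ gives
\[
\E_\gamma\Theta^p=\E\prod_{t\in U}(2\pi)^{-p}\det\Big({\bf I}+\frac12\sum_{i=1}^p{\bf d}_t^i{\bf d}_t^{i\dagger}\Big)^{-1}.
\]
Add the rank-one terms one at a time. Before term $i$ is added, the matrix acts as the identity on the orthogonal complement of ${\bf d}_t^1,\ldots,{\bf d}_t^{i-1}$. Term $i$ therefore multiplies the determinant by at least
\[
1+\tfrac12{\rm dist}\big({\bf d}^i_t,{\rm span}({\bf d}_t^1,\ldots,{\bf d}_t^{i-1})\big)^2\ge\tfrac12\big(1+{\rm dist}(X^i_t-\bc'_t,\mathcal{E}^i_t)^2\big),
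\]
where $\mathcal{E}^i_t={\rm span}({\bf d}_t^1,\ldots,{\bf d}_t^{i-1},\bar X^i_t-\bc'_t)$. This subspace has dimension at most $p$ and does not depend on $X^i,\ldots,X^p$. Integrate out $X^p,\ldots,X^1$ in this order, using \eqref{eq:spread} each time. The result is
\[
\E_\gamma\Theta^p\le\prod_{t\in U}\Big(\frac{40}{\pi s'_t}\Big)^p .
\]
Apply the Donsker--Varadhan inequality to $p\ln\Theta$ and average over the conditioning:
\begin{align}
{\sf h}(y_U|V,W',\bh_U)\ge{\sf h}(y_U|V,W',V',\bh_U)\ge\sum_{t\in U}\E\ln(\pi s'_t)-|U|\ln40-\frac\Delta p. \label{eq:lower}
\end{align}
Subtracting \eqref{eq:lower} from \eqref{eq:upper}, and using \eqref{eq:gap} and $3+\ln40<7$, proves \eqref{eq:leak}.
\end{proof}

\subsection{Proof for Theorem 2}
\begin{proof}
The lower bound is part of Theorem 1. For the upper bound, let $\bX$ be any function of $(W,F)$ that meets the power constraints. Fix $k$, use the construction in Step 2 of Appendix C, and write $U=U_k$ and $\bh_U=(\bh_k[t])_{t\in U}$.

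\emph{Step 1: The virtual antennas reveal little about the exceptional channels.} We claim that
\begin{align}
\E D\big(P_{\bh_U|F,\bG,U}\,\big\|\,\gamma^{\otimes U}\big)\le\Delta_k+2n. \label{eq:def}
\end{align}
Let $\bh'[t]=\bh_k[t]$ for $t\in U$, and let $\bh'[t]$ be a fresh sample from $\gamma$ otherwise. Condition on $F$ and on all variables of the construction before block $t$. Compare the law of $(\bh'[t],\bG[t],\chi[t])$ with $\mu=\gamma\otimes\gamma^{\otimes M}\otimes{\rm Bernoulli}(1/2)$.

Let $f={\rm d}\nu_t/{\rm d}\gamma$, and let $\epsilon$ be the conditional probability of $\chi[t]=1$. On $\chi[t]=0$, the density relative to $\mu$ is at most $2$. On $\chi[t]=1$, it is at most $2f(\bh'[t])/\epsilon$, by the product form of the failing part. The divergence from $\mu$ is thus at most
\[
\ln2+\epsilon\ln\frac1\epsilon+\int f\max\{\ln f,0\}\,{\rm d}\gamma\le\ln2+\frac2e+D(\nu_t\|\gamma).
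\]
By the chain rule and convexity, $\E D(P_{\bh',\bG,\chi|F}\|\mu^{\otimes n})\le\Delta_k+2n$. Apply the chain rule again, drop the nonnegative term for $(\bG,\chi)$, and restrict $\bh'$ to $U$. This gives \eqref{eq:def}.

\emph{Step 2: Common side information.} Put $\tilde{\bf Y}[t]=\bG[t]\bX[t]+\tilde{\bf Z}[t]$ and $O=(F,\bG,\tilde{\bf Y})$. For $t\notin U$, realize the output as $y_k[t]=\bu[t]\tilde{\bf Y}[t]$. For $t\in U$, generate it with independent noise, and call these outputs $y_U$.

Given $O$, the input $\bX$ takes finitely many values. Draw $V$ by applying Lemma 3, with $p=M$, to this conditional law. The joint law of $(W,O,V)$ does not depend on $k$. Independence of the messages, \eqref{eq:cost} and Jensen's inequality give
\begin{align}
\sum_kI(W_k;O,V)\le I(W;\tilde{\bf Y}|F,\bG)+I(\bX;V|O)\le nM\Lambda+8nM\Lambda. \label{eq:genie}
\end{align}

\emph{Step 3: Combining the bounds.} The pair $(W,\tilde{\bf Z})$ is independent of $S_k$. Therefore, given $O$, the pair $(\bh_k,U)$ is independent of $(W,\bX,V)$, and its law is its conditional law given $(F,\bG)$. Fano's inequality gives
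\[
nR_k-o(n)\le I(W_k;O,V)+I(W_k;y_U|O,U,V,\bh_U).
\]
Apply \eqref{eq:leak} with $W'=W_k$ for each value of $(O,U)$. By \eqref{eq:def},
\[
nR_k-o(n)\le I(W_k;O,V)+7n\theta_k+\frac{2(\Delta_k+2n)}{M}+\frac{nR_k}{4M}.
\]
Sum over $k$, use \eqref{eq:budget}, \eqref{eq:theta} and \eqref{eq:genie}, and let $n\to\infty$:
\[
\frac34\sum_kR_k\le9M\Lambda+\frac{CbK}{M}.
\]
The choice $M=\lceil\sqrt{bK/\Lambda}\,\rceil$ completes the proof.
\end{proof}

\subsection{Proof for Theorem 3}
\begin{proof}
For the lower bound, take $x=b/(C_0N_0\Lambda)$ in \eqref{eq:ach}. Every report then has at most $C_0(K_c-1)\Lambda\le b$ bits.

For the upper bound, fix the seed. The reports before block $t$ determine a partition of $\mathbb{C}^K$ into at most $2^b$ cells for receiver $k$. Its report names the cell $B_{k,t}$ that contains $\bh_k[t]$. The event that the whole transcript takes a given value is the product event $\bigcap_{k,t}\{\bh_k[t]\in B_{k,t}\}$. Given $F$, the vectors $\bh_k[t]$ are therefore independent, and $\nu_t=P_k(\,\cdot\,|B_{k,t})$. By \eqref{eq:kappa} and the definition of $\epsilon_M$,
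\[
\epsilon_M(\nu_t)\le e^{-c_0M}\Big(1+\frac{\kappa}{P_k(B_{k,t})}\Big).
\]
Given the seed and the earlier reports, a cell $B$ is reported with probability $P_k(B)$. Hence $\E[1/P_k(B_{k,t})]\le2^b$, and the first inequality in \eqref{eq:theta} gives $\theta_k\le(1+\kappa2^b)e^{-c_0M}$.

For $M=\lceil(b+\ln K)/c_0\rceil$, we obtain $\sum_k\theta_k\le1+\kappa$. Substituting into \eqref{eq:master} gives $\sum_kR_k\le CQ\Lambda(b+\ln K)$. Since $Q=1$ in the symmetric network and $Q\le C\Lambda^2$ in a planar network, the proof is complete.
\end{proof}

\end{document}
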